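# SMOOTH QUASIMONOTONE APPROXIMATION OF NON-LIPSCHITZ QUASIMONOTONE OPERATORS IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent work on quasimonotone variational inequalities replaces Lipschitz continuity of the cost operator by uniform continuity. We determine how far this enlarges the class of operators in finite dimensions. Every continuous quasimonotone operator on an open subset of $\mathbb R^n$ is, uniformly on compact subsets, a limit of compactly supported $C^\infty$ operators that are quasimonotone on all of $\mathbb R^n$. No potential, dual solution or condition on the zeros is assumed. An example shows that, for $n\ge2$, the approximants cannot in general be real analytic. The proof identifies quasimonotonicity with a cone condition in the Heisenberg group and smooths intrinsic Lipschitz graphs without enlarging that cone. It gives no explicit bound for the Lipschitz constants.

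**Keywords.** Heisenberg group; Non-Lipschitz operators; Quasimonotone variational inequalities; Smooth approximation.

## 1. INTRODUCTION

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $A$ be a continuous operator defined near $C$. The variational inequality problem asks for $x^*\in C$ with
$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C.$$
Its dual asks instead that $\langle Ax,x-x^*\rangle\ge0$ for all $x\in C$. The two solution sets are written $VI(C,A)$ and $VI(C,A)^d$. The operator is *quasimonotone* if
$$\langle Ay,x-y\rangle>0\ \Longrightarrow\ \langle Ax,x-y\rangle\ge0$$
for all $x,y$ in its domain.

The projection methods of Liu and Yang [2], Izuchukwu *et al.* [3] and Alakoya *et al.* [4] treat quasimonotone operators that are Lipschitz. Mewomo *et al.* [1], working in Banach spaces, assume only uniform continuity. Their analysis relies on the fact that, for each $\varepsilon>0$, there is $M$ with
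$$\|Ax-Ay\|\le M\|x-y\|+\varepsilon. \tag{1.1}$$
Thus $A$ is Lipschitz up to a small error. However, (1.1) does not provide a nearby Lipschitz operator that is still quasimonotone.

**Remark 1.1.** The available smoothing techniques do not provide one either.

- Convolution preserves monotonicity, but quasimonotonicity is not preserved by sums.
- A quasiconvex function can be regularized by adding a ball to its sublevel sets; see Seeger and Volle [5] and Daniilidis and Salas [6]. The operator version, Lemma 2.2 below, gives Hölder exponent $1/2$.
- For a smooth operator $(a(x,s),-1)$, the first-order criterion (cf. [7]) asks that $D_xa+\partial_sa\otimes a$ have nonnegative symmetric part. If a $\nu$-Hölder map $a$ is mollified at scale $h$, the usual commutator estimate bounds the error in the quadratic term by $Ch^{2\nu-1}$. This is not small for $\nu=1/2$.
- The closest results concern the intrinsic Lipschitz graphs of Franchi, Serapioni and Serra Cassano [8]. Citti *et al.* [9] smooth such graphs with control of the intrinsic gradient in codimension one, which in our setting corresponds to $n=2$. Vittone [10] also treats higher codimension, but allows the Lipschitz constant to increase. Quasimonotonicity corresponds to one exact cone, so such an increase can destroy it.

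*Question. In $\mathbb R^n$, does the class of continuous quasimonotone operators extend beyond the locally uniform closure of the Lipschitz quasimonotone operators?*

We prove that it does not, in any finite dimension. The approximants can be taken $C^\infty$, but in general not analytic. We have not found this question answered in the literature.

Section 2 introduces the geometric model, and Section 3 states the results. The proofs occupy Section 4. Section 5 contains the example, and Section 6 concludes.

## 2. PRELIMINARIES

Write $n=m+1$. The letters $c,C$ also denote positive constants, and $\Delta$ denotes the increment of a quantity between two points. Put
$$M_A(y,y')=\max\{\langle Ay,y-y'\rangle,\langle Ay',y'-y\rangle\},\qquad 
\kappa_A(y)=\liminf_{\substack{y',y''\to y\\ y'\ne y''}}\frac{2M_A(y',y'')}{|y'-y''|^2}.$$
Quasimonotonicity means $M_A\ge0$, and it survives multiplication of $A$ by a nonnegative function. The function $\kappa_A$ is lower semicontinuous, and $\kappa_{fA}=f\kappa_A$ for continuous $f>0$.

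A *field* is a continuous map $N$ from an open subset of $\mathbb R^n$ to the unit sphere. It is *$\varepsilon$-strict* if
$$M_N\ge\varepsilon(|\Delta y|^2+|\Delta N|^2),$$
and *$L$-tame* if
$$|\Delta N|\le L\big(|\Delta y|+|\langle Ny,\Delta y\rangle|^{1/2}\big),$$
in each case for all pairs of points. "Strict" means $\varepsilon$-strict for some $\varepsilon\in(0,1]$.

**Lemma 2.1.** *Let $A$ be continuous on an open set $O$.*

(i) *If $O$ is convex and every point has a neighborhood in which $M_A>0$ on distinct pairs, then $A$ is quasimonotone. This applies when $\kappa_A>0$.*

(ii) *If $A$ is quasimonotone, $Ay\ne0$ and $\langle Ay,y'-y\rangle\ge0$, then $\langle Ay',y'-y\rangle\ge0$.*

(iii) *An $\varepsilon$-strict field is $\varepsilon^{-1}$-tame and has $\kappa\ge2\varepsilon$. An $L$-tame field has $\kappa\ge-2L-L^2/2$.*

(iv) *Let $\Psi$ be a smooth diffeomorphism and $\tilde A=D\Psi^T(A\circ\Psi)$. If $\kappa_A(\Psi y)\ge k\in\mathbb R$, then*
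$$\kappa_{\tilde A}(y)\ge\inf_{|e|=1,\ e\perp\tilde Ay}\big\{k|D\Psi(y)e|^2+\langle A\Psi y,D^2\Psi(y)(e,e)\rangle\big\}.$$

*Proof.* (i) Otherwise some function $\tau\mapsto\langle A(y+\tau e),e\rangle$ passes from a positive to a negative value. Its first intermediate zero and a slightly earlier point form a pair with $M_A=0$.

(ii) Replace $y'$ by $y'+\tau Ay$ and let $\tau\downarrow0$.

(iii) Use $\big|M_N-|\langle Ny,\Delta y\rangle|\big|\le|\Delta N||\Delta y|$.

(iv) Consider pairs tending to $y$ whose directions tend to $e$. If $e\not\perp\tilde Ay$, the quotient defining $\kappa_{\tilde A}$ tends to $+\infty$. Otherwise use Taylor's formula, which gives
$$M_{\tilde A}(y',y'')=M_A(\Psi y',\Psi y'')+\tfrac12\langle A\Psi y,D^2\Psi(y)(\Delta y,\Delta y)\rangle+o(|\Delta y|^2).\qquad\square$$

**Lemma 2.2.** *Let $A$ be continuous and quasimonotone on an open set, and let $\Omega$ be open with compact closure in $\{A\ne0\}$. Then $A/|A|$ is a uniform limit of strict fields on $\Omega$.*

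*Proof.* Take $R>\sup_\Omega|y|$ and put $\rho(y)=\beta(R^2-|y|^2)$, with $\beta>0$ small. For $y\in\Omega$, Brouwer's theorem gives $x$ with $x=y-\rho(y)u$, where $u=Ax/|Ax|$. Put $By=u+2\beta y$.

Any two points can be ordered so that $\langle u,x'-x\rangle\le0$. Then
$$\langle By,y'-y\rangle\le\rho(y')\langle u,u'\rangle-\rho(y)+2\beta\langle y,y'-y\rangle=-\beta|\Delta y|^2-\tfrac12\rho(y')|\Delta u|^2.$$
Hence $B/|B|$ satisfies a strictness inequality, which implies tameness and continuity. It tends uniformly to $A/|A|$ as $\beta\to0$. $\square$

**The Heisenberg model.** Let $\mathbb H=\mathbb R^m\times\mathbb R\times\mathbb R^m$, with product and dilations
$$(x,s,a)(x',s',a')=(x+x',s+s'+a\cdot x',a+a'),\qquad\delta_r(x,s,a)=(rx,r^2s,ra).$$
Put $\zeta=s-a\cdot x/2$. We use the Korányi norm $\|p\|=((|x|^2+|a|^2)^2+16\zeta^2)^{1/4}$, the metric $d(p,p')=\|p^{-1}p'\|$, and its balls $\mathbb B(p,r)$, whose volume is $Cr^{2m+2}$.

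A *graph* is a continuous map $a(x,s)\in\mathbb R^m$ on an open subset of $\mathbb R^n$. We identify it both with a subset of $\mathbb H$ and with the operator $(a,-1)$. For this operator,
$$M=|z|+\tfrac12\Delta x\cdot\Delta a,\qquad z=\zeta(p^{-1}p')=\Delta s-\tfrac12(a+a')\cdot\Delta x. \tag{2.1}$$
Formula (2.1) defines $M$ for any pair in $\mathbb H$.

A graph is *entire* if its domain is $\mathbb R^n$, and *$\varepsilon$-strict* if $M\ge\varepsilon(|\Delta x|^2+|\Delta a|^2)$. Strictness implies
$$|\Delta a|\le C_\varepsilon\big(|\Delta x|+|\Delta s-a\cdot\Delta x|^{1/2}\big). \tag{2.2}$$
So the entire $\varepsilon$-strict graphs through $0$ form a compact family for locally uniform convergence. The unqualified word "Lipschitz" always has its Euclidean meaning.

We also use the coordinates
$$w=\tfrac12(x+a),\qquad v=\tfrac12(a-x),\qquad t=\tfrac12(\zeta+w\cdot v),$$
in which $z=2\Delta t-(v+v')\cdot\Delta w$. For $\vartheta\in\mathbb R^m$, set
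$$Q_\vartheta=\sum_i\big(e^{-2\vartheta_i}w_i^2-e^{2\vartheta_i}v_i^2\big),\qquad\mathcal K_\vartheta=\{2|\zeta|+Q_\vartheta\ge0\}.$$
A scalar used in place of $\vartheta$ denotes a constant vector. Note that $Q_0=x\cdot a$ and that $Q_\vartheta$ decreases in each $\vartheta_i$.

A *surface* is a closed subset of $\mathbb H$ homeomorphic to $\mathbb R^n$. It is a *$\vartheta$-surface* if $p^{-1}p'\in\mathcal K_\vartheta$ for all its points $p,p'$. This property is invariant under left translations and dilations. For $\vartheta=0$ it says that $M\ge0$.

A linear map of $(x,a)$ that multiplies the symplectic form by $\lambda>0$ extends to an automorphism of $\mathbb H$ by $\zeta\mapsto\lambda\zeta$. In particular,
$$E_\vartheta:(w_i,v_i)\mapsto(e^{\vartheta_i}w_i,e^{-\vartheta_i}v_i)$$
carries $\vartheta'$-surfaces onto $(\vartheta+\vartheta')$-surfaces.

**Lemma 2.3.**

(i) *Every $0$-surface has the form $v=\varphi(w,t)$, $(w,t)\in\mathbb R^n$. Those through $0$ form a compact family and satisfy $|\varphi|\le C(|w|+|t|^{1/2})$.*

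(ii) *For $\alpha>0$, every $\alpha$-surface is an entire $\varepsilon(\alpha)$-strict graph. Conversely, every entire $\varepsilon$-strict graph is an $\alpha$-surface for some $\alpha=\alpha(\varepsilon)>0$.*

(iii) *Suppose that a surface lies within bounded distance of an entire strict graph, and that locally $M>0$ on its distinct pairs. Then it is a $0$-surface.*

*Proof.* A continuous, proper, locally injective map from a surface to $\mathbb R^n$ is a covering, by invariance of domain. It is therefore a homeomorphism.

In (i), the cone condition gives $|\Delta v|\le C(|\Delta w|+|\Delta t-v\cdot\Delta w|^{1/2})$. This yields injectivity and properness of the projection, and equicontinuity.

In (ii), $Q_0-Q_\alpha$ is positive definite and tends to $0$ with $\alpha$. Use (2.2) for the projection to $(x,s)$.

In (iii), this projection is locally injective, since two points of one fiber have $M=0$. It is proper, since $|a|\le C(1+|x|+|s|^{1/2})$ on the surface. So the surface is an entire graph, and Lemma 2.1(i) applies. $\square$

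Condition (2.2) is the intrinsic Lipschitz condition. We need the following case of Vittone's Rademacher theorem.

**Lemma 2.4.** [10] *If an entire graph $\Gamma$ satisfies (2.2), then for almost every $(x,s)$ the corresponding point $p\in\Gamma$ has the following property. As $r\downarrow0$, the graphs $\delta_{1/r}(p^{-1}\Gamma)$ converge locally uniformly to a linear graph $a=Px$.*

**Tangents.** A *tangent* of an entire strict graph $\Gamma$ at $p$ is any limit of $\delta_{1/r_k}(p_k^{-1}\Gamma)$, where $\Gamma\ni p_k\to p$ and $r_k\downarrow0$. The base points are allowed to move.

For a strict field $N$, define the affine *cell maps*
$$T_{y,r}(x,s)=y+rR_yx-r^2sNy,$$
where $R_y:\mathbb R^m\to(Ny)^\perp$ is any linear isometry. In such a cell, a graph $b$ *represents* the field with direction $rR_yb+Ny$. Tangents of $N$ at $y$ are the limits of the graphs representing $N$ in $T_{y_k,r_k}$, where $y_k\to y$ and $r_k\downarrow0$. Tameness makes these sequences precompact. Tangents of an $\varepsilon$-strict field are entire $\varepsilon$-strict graphs.

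Conversely, a bounded $\varepsilon$-strict graph on a bounded set satisfies $|\Delta s|^2\le CM$, by (2.1). The field it represents is therefore strict for $r\le1$, and $\varepsilon/2$-strict for small $r$. The constants depend only on $\varepsilon$ and the bounds.

**Contact flows** (see [11]). Put $X_i=\partial_{x_i}+a_i\partial_s$ and $Y_i=\partial_{a_i}$. Their span is the *horizontal* space, and $\nabla^j$ denotes any product of $j$ of them. For smooth $h$, the flow $\Psi_\tau$ of
$$h\,\partial_s+\sum_i\big((X_ih)Y_i-(Y_ih)X_i\big)$$
preserves horizontal spaces. In the frame $(X_i,Y_i)$, its horizontal differential $D_\tau(p)$ is conformally symplectic and solves
$$\dot D_\tau=H_h(\Psi_\tau p)D_\tau,\qquad H_hU=\sum_i\big((UX_ih)Y_i-(UY_ih)X_i\big). \tag{2.3}$$
As $p'\to p$ and $r\downarrow0$, the maps
$$u\mapsto\delta_{1/r}\big(\Psi_\tau(p')^{-1}\Psi_\tau(p'\delta_ru)\big) \tag{2.4}$$
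converge locally uniformly to the automorphism induced by $D_\tau(p)$. Indeed, they fix $0$ and their horizontal differentials converge, so one can integrate along horizontal polygons.

## 3. MAIN RESULTS

**Assumption A.** The set $O\subset\mathbb R^n$ is open, and $A:O\to\mathbb R^n$ is continuous and quasimonotone.

**Theorem 3.1.** *Let Assumption A hold. For every compact $K\subset O$ and every $\varepsilon>0$, there is $B\in C_c^\infty(\mathbb R^n,\mathbb R^n)$, quasimonotone on $\mathbb R^n$, such that $\sup_K|A-B|\le\varepsilon$.*

Call an entire graph *smoothable* if, on each Euclidean ball, it is a uniform limit of Lipschitz quasimonotone graphs. The core of Theorem 3.1 is the following statement.

**Theorem 3.2.** *For every $m$ and every $\vartheta\in(0,\infty)^m$, all $\vartheta$-surfaces are smoothable.*

The first part of the next result is a form of (1.1) that retains quasimonotonicity.

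**Corollary 3.1.**

(i) *Given $n$, a modulus of continuity $\omega$, and $R,\varepsilon>0$, there is $L$ with the following property. Every quasimonotone $A:\mathbb R^n\to\mathbb R^n$ with modulus $\omega$ and $|A0|\le R$ is within $\varepsilon$, on $\{|y|\le R\}$, of an $L$-Lipschitz quasimonotone operator.*

(ii) *Let Assumption A hold, let $C\subset O$ be nonempty, compact and convex, and let $A$ have no zero in $C$. There are Lipschitz quasimonotone operators $B_k$ on $\mathbb R^n$, without zeros in $C$, such that $B_k\to A$ uniformly on $C$ and $VI(C,B_k)=VI(C,B_k)^d\ne\emptyset$. Any points $x_k\in VI(C,B_k)$ satisfy $\operatorname{dist}(x_k,VI(C,A)^d)\to0$.*

**Remark 3.1.** The proof of Theorem 3.2 has three parts.

- A gluing construction reduces approximation of a graph to approximation of its tangents.
- If some $\vartheta_i$ is very large, these tangents are nearly cylinders, and induction on $m$ applies.
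- Otherwise we make the surface Lipschitz in sparse small balls and use a contact flow to improve its cone everywhere else. The improvement is measured by
$$\Phi(\vartheta)=\sum_i\coth^2\vartheta_i .$$

## 4. APPROXIMATION ANALYSIS

In the lemmas of this section $n\ge2$. The first lemma provides a large convexity gain on a separating set, at an arbitrarily small cost elsewhere.

**Lemma 4.1.** *Let $K$ be a compact subset of an open set $O\subset\mathbb R^n$, and let $\Lambda,\beta>0$. There are $\chi,g\in C_c^\infty(O)$ such that $0\le\chi\le1$, $\chi=1$ near $K$, and*
$$\|g\|_{C^1}\le\beta,\qquad D^2g\ge-\beta I\ \text{ everywhere},\qquad D^2g\ge\Lambda I\ \text{ on }\overline{\{0<\chi<1\}}.$$

*Proof.* Choose unit vectors $\nu_{kl}$, $1\le k,l\le n$, any $n$ of which are independent. There is $c>0$ with $\sum_k\nu_{k,l(k)}\otimes\nu_{k,l(k)}\ge cI$ for every choice of the indices $l(k)$.

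For some $b\in(0,1/4)$, there is a smooth $1$-periodic function $G$ with $G''\ge-\beta/(2n^2)$ everywhere and $G''\ge(\Lambda+\beta)/c$ within distance $b$ of $\mathbb Z$. Put
$$g^0(y)=\sum_{k,l}\lambda_k^2G(\nu_{kl}\cdot y/\lambda_k),\qquad F_k=\{y:\operatorname{dist}(\nu_{kl}\cdot y/\lambda_k,\mathbb Z)\ge b\ \ \forall l\}.$$
Then $D^2g^0\ge-\beta I/2$ everywhere, and $D^2g^0\ge\Lambda I$ outside $F=\bigcup_kF_k$.

Each $F_k$ consists of parallelepipeds of diameter at most $C\lambda_k$ and mutual distance at least $2b\lambda_k$, where $C\ge1$. Take $\lambda_{k+1}=\iota\lambda_k$ with $(2C+2b)\iota<b$. Call a finite sequence with steps at most $b\lambda_n$ a *chain*.

A chain in $F_k\cup\dots\cup F_n$ has diameter at most $2C\lambda_k$. This is clear for $k=n$. If it holds for $k+1$, an excursion outside $F_k$, including its entering and leaving steps, moves by less than $b\lambda_k$. So a chain that meets $F_k$ meets only one of its pieces and stays within $b\lambda_k$ of that piece. This proves the bound for $k$.

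Fix an open $O'$ with $K\subset O'\Subset O$. Let $F'$ consist of the points joined to $F\cap K$ by chains in $F$. For small $\lambda_1$, the set $F'$ is compact in $O'$. The set $F\setminus F'$ is closed and misses $K$. Choose $\chi$ equal to $1$ near $K\cup F'$, with compact support in $O'\setminus(F\setminus F')$.

Finally, multiply $g^0$ by a fixed cutoff in $O$ that equals $1$ on $O'$. Since $\|g^0\|_{C^1}\to0$ with $\lambda_1$, the product is the required $g$. $\square$

To interpolate between fields we use defining functions, in the spirit of the level set description in [10].

**Lemma 4.2.** *Let $N$ be an $L$-tame field. There is $f:\mathbb R^n\times S^{n-1}\to\mathbb R^n$ with $f(y,Ny)=Ny$ and*
$$|f(y,\nu)-f(y',\nu')|\le\tfrac14|\nu-\nu'|+C_1\big(|\Delta y|+|\langle\nu,\Delta y\rangle|^{1/2}\big), \tag{4.1}$$
*where $C_1=C_1(L,n)$. If $N$ is Lipschitz and the identity is required only on a compact subset of its domain, then $f$ can also be taken Lipschitz.*

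*Proof.* Put $\gamma=1/(8\sqrt n)$, and choose $L_1$ with $L(L_1^{-1}+(\gamma L_1)^{-1/2})\le1/4$. For $1\le\Lambda\le\infty$, let $d_\Lambda$ be the distance defined by the path length
$$\int\big(L_1|\dot y|+\gamma|\dot\nu|+\Lambda|\langle\nu,\dot y\rangle|\big),\qquad\infty\cdot0=0.$$

We have $d_\Lambda\le2\gamma|\nu-\nu'|+C(|\Delta y|+|\langle\nu,\Delta y\rangle|^{1/2})$. To see this, first move orthogonally to $\nu$. The remaining displacement $b\nu$ is the sum of the two steps $\pm|b|^{1/2}e+b\nu/2$, where $e\perp\nu$ is a unit vector. Keeping the normal orthogonal to these steps requires turning it by $O(|b|^{1/2})$.

A path of length $\ell$ from $(y,Ny)$ to $(y',Ny')$ satisfies
$$|\Delta y|\le\ell/L_1,\qquad|\langle Ny,\Delta y\rangle|\le\ell/\Lambda+\ell^2/(\gamma L_1).$$
Hence $|\Delta N|\le\ell/4+L\sqrt{\ell/\Lambda}$. This is at most $\ell$ if $\Lambda=\infty$ or $\ell\ge4L^2/\Lambda$.

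In the Lipschitz case take $\Lambda$ finite and large, and suppose $\ell<4L^2/\Lambda$. Move $y'$ by at most $\ell/\Lambda$ toward the hyperplane $y+(Ny)^\perp$, to a point $y''$ with $|\langle Ny,y''-y\rangle|\le\ell^2/(\gamma L_1)$. For $y'$ in the compact subset, $y''$ lies in the domain. Thus $|\Delta N|\le\ell/4+\operatorname{Lip}(N)\ell/\Lambda\le\ell$.

In both cases, extend each component of $(y,Ny)\mapsto Ny$ by McShane's theorem [12] for $d_\Lambda$. The extension has constant $\sqrt n$ for $d_\Lambda$, which gives the assertions. $\square$

**Lemma 4.3.** *Fix $\varepsilon,\lambda\in(0,1]$, $J\in\mathbb N$, and a compact subset $K_0$ of a bounded open set $O_0\subset\mathbb R^n$. There are $\eta,r_0>0$ with the following property.*

*Let $N$ be an $\varepsilon$-strict field on $O$, and let $r\le r_0$. Let $T_j=T_{y_j,r}$ be finitely many cell maps such that $T_j\overline{O_0}\subset O$ and no point lies in more than $J$ of the sets $T_jO_0$. Let $N_j$ be $\varepsilon$-strict fields on $T_jO_0$ with $|N_j-N|\le\eta r$. Then there is a field $\tilde N$ on $O$ with*
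$$\kappa_{\tilde N}>0,\qquad|\tilde N-N|\le\lambda r,\qquad\tilde N=N\ \text{ outside }\textstyle\bigcup_jT_jO_0.$$
*If all $N_j$ are Lipschitz, then $\tilde N$ is locally Lipschitz near $\bigcup_jT_jK_0$.*

*Proof.* Constants $C$ here depend only on $n,\varepsilon,J,O_0$. Tameness gives $|N-Ny_j|\le Cr$ on $T_jO_0$. Consequently, the affine maps $T_j^{-1}T_i$ have bounded coefficients whenever the two cells meet.

Choose open sets with $K_0\subset O_2\Subset O_1\Subset O_0$. Take $\chi,g$ from Lemma 4.1 for $K_0\subset O_2$. The parameters will be fixed in the order $\Lambda,\beta,\eta$. Define
$$\Psi(y)=y+\sum_jr^2g(T_j^{-1}y)\,Ny_j .$$
Then $\|D\Psi-I\|\le C\beta$ and $\|T_j^{-1}\Psi T_j-\mathrm{id}\|_{C^1(O_0)}\le C\beta$. For small $\beta$, $\Psi$ is a diffeomorphism preserving $O$, and $\chi_j=\chi\circ T_j^{-1}\circ\Psi^{-1}$ is supported in $T_jO_1$. Also, $\operatorname{Lip}(\chi_j\circ T_j)\le2\operatorname{Lip}\chi$.

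*Interpolation.* Put $N_0=N$ and
$$\rho_j=\chi_j\prod_{1\le i<j}(1-\chi_i),\qquad\rho_0=\prod_i(1-\chi_i).$$
Let $f_j$ be the function of Lemma 4.2 for $N_j$, with the identity holding on $T_j\overline{O_1}$ when $j\ge1$. Put $f(y,\nu)=\sum_{j\ge0}\rho_j(y)f_j(y,\nu)$.

On the cap $|\nu-Ny|\le8\eta r$, inequality (4.1) gives $|f_j(y,\nu)-Ny|\le4\eta r$ whenever $j=0$ or $y\in T_jO_1$. So $\nu\mapsto f/|f|$ is a $1/2$-contraction of this cap. Let $N^*y$ be its fixed point.

For nearby $y,y'$, put $\nu=N^*y$ and $b=|\langle\nu,\Delta y\rangle|$. We obtain
$$|\Delta N^*|\le4|f(y,\nu)-f(y',\nu)|\le4C_1(|\Delta y|+\sqrt b)+C\eta\operatorname{Lip}(\chi)\,(|\Delta y|+b/r).$$
Locally $b\le r^2$. For small $\eta$, the field $N^*$ is therefore locally $(4C_1+1)$-tame. Hence $\kappa_{N^*}\ge-k_0$, where $k_0>0$ depends only on $n$ and $\varepsilon$.

Outside $\bigcup_j\overline{\{0<\chi_j<1\}}$, the field $N^*$ locally equals one of the $N_j$, so there $\kappa_{N^*}\ge2\varepsilon$. In the Lipschitz case, $N^*$ is locally Lipschitz in the interior of $\{\rho_0=0\}$.

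*Correction.* Let $\tilde N$ be the direction of $\tilde A=D\Psi^T(N^*\circ\Psi)$. Tameness of $N$ gives $|N^*\Psi y-Ny|\le C(\eta+\sqrt\beta)r$. The gradient of $r^2g\circ T_j^{-1}$ has the form $O(\beta)Ny+O(\beta r)$. Therefore
$$|\tilde N-N|\le C(\eta+\sqrt\beta)r\le\lambda r.$$

Let $e\perp\tilde Ny$ be a unit vector. For each cell containing $y$, the vector $e_j=r\,DT_j^{-1}e$ satisfies $1\le|e_j|\le C$, and
$$\langle N^*\Psi y,D^2\Psi(e,e)\rangle=\sum_j\langle N^*\Psi y,Ny_j\rangle\,D^2g(T_j^{-1}y)(e_j,e_j).$$
For small $r$ and $\beta$, the coefficients in this sum lie in $[1/2,1]$, and $|D\Psi e|^2\in[1/2,2]$.

If some $T_j^{-1}y$ lies in $\overline{\{0<\chi<1\}}$, Lemma 2.1(iv) gives $\kappa_{\tilde A}(y)\ge-2k_0+\Lambda/2-C\beta$. Otherwise it gives $\kappa_{\tilde A}(y)\ge\varepsilon-C\beta$. Both bounds are positive for $\Lambda=4k_0+2$ and small $\beta$. The remaining assertions follow from the construction. $\square$

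**Lemma 4.4.** *For each $\varepsilon\in(0,1]$ there is $\eta>0$ such that the following hold.*

(i) *Let $N$ be an $\varepsilon$-strict field on $O$. Suppose that each tangent is within $\eta$, on $(-2,2)^n$, of a Lipschitz $\varepsilon$-strict graph. Then, for each compact $K\subset O$, $N$ is a uniform limit of fields that have $\kappa>0$ and are locally Lipschitz near $K$.*

(ii) *Let $\Gamma$ be an entire $\varepsilon$-strict graph. Suppose that each tangent is within $\eta$, on the ball of radius $1/\eta$ about $0$, of a Lipschitz $\varepsilon$-strict graph. Then $\Gamma$ is smoothable.*

*Proof.* (i) Take $K_0=[-1,1]^n$ and $O_0=(-2,2)^n$. For small $r$, choose successively $y_j\in K\setminus\bigcup_{i<j}T_{y_i,r}K_0$ until $K$ is covered. The transition maps between intersecting cells are bounded. In the coordinates of one cell, the centers of the cells meeting it are thus bounded and uniformly separated. So the overlap is at most $J(n,\varepsilon)$.

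By compactness, for small $r$ the graph representing $N$ in each cell is within $\eta$ of a tangent on $O_0$. The hypothesis then supplies Lipschitz $\varepsilon/2$-strict fields $N_j$ with $|N_j-N|\le2\eta r$. Apply Lemma 4.3 with $\lambda=1$, and let $r\to0$.

(ii) The hypothesis is invariant under left translations and dilations. We may therefore assume $a(0)=0$ and approximate only on the unit ball.

On the ball of radius $2$, the direction $N$ of $(a,-1)$ is $\varepsilon_1$-strict, with $\varepsilon_1=\varepsilon_1(n,\varepsilon)$. Tangents of $\Gamma$ are formed with the maps
$$(x,s)\mapsto y+r(x,a(y)\cdot x)+r^2(0,s)$$
in place of $T_{y,r}$. Hence tangents of $N$ differ from tangents of $\Gamma$ by changes of variables $(x,s)\mapsto(Gx,cs)$, with $G^{\pm1}$ and $c^{\pm1}>0$ bounded in terms of $n,\varepsilon$. Such changes preserve strictness up to a fixed factor. Now apply (i) and Lemma 2.1(i). $\square$

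**Lemma 4.5.** *Let $\Gamma$ be a smoothable entire strict graph and let $\alpha>0$. On every ball, $E_\alpha\Gamma$ is a uniform limit of Lipschitz $\varepsilon(\alpha)$-strict graphs.*

*Proof.* Let $a_k$ be Lipschitz quasimonotone graphs on exhausting balls, converging to $\Gamma$. Their images under $E_\alpha$ satisfy the strictness inequality, so they project injectively to $\mathbb R^n$. The induced maps between the base spaces converge locally uniformly to a homeomorphism of $\mathbb R^n$. By degree theory, the images eventually contain graphs over any given ball, and these graphs converge to $E_\alpha\Gamma$.

It remains to check that they are locally Lipschitz. Let $\Lambda=\operatorname{Lip}(a_k)$. Apply Lemma 2.1(ii) to $(x,s)$ and $(x',s+a\cdot\Delta x)$. For nearby points of $a_k$, this gives
$$\Delta x\cdot\Delta a\ge-\Lambda|\Delta x|\,|z+\tfrac12\Delta x\cdot\Delta a|,$$
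and hence $\Delta x\cdot\Delta a\ge-2\Lambda|\Delta x||z|$.

For the image pair, put $u=(\Delta x,\Delta a)$. Then $Q_\alpha(u)\ge-C|u||z|$, so
$$c|u|^2\le Q_0(u)-Q_\alpha(u)\le|u|(|\Delta x|+C|z|).$$
Since locally $|z|\le|\Delta s|+C|\Delta x|$, the claim follows. $\square$

Call $\vartheta\in(0,\infty)^m$ *good* if all $\vartheta$-surfaces are smoothable.

**Lemma 4.6.** *Assume Theorem 3.2 for $m-1$. For each $\alpha>0$ there is $\Theta$ such that $\vartheta$ is good whenever $\min_i\vartheta_i\ge\alpha$ and $\max_i\vartheta_i\ge\Theta$.*

*Proof.* We may assume that $\vartheta_m$ is the largest entry. Tangents of $\vartheta$-surfaces are $\vartheta$-surfaces through $0$. By Lemma 4.4(ii) and compactness, it suffices to consider a limit of such surfaces as $\vartheta_m\to\infty$. We must approximate it on balls by Lipschitz $\varepsilon$-strict graphs, with $\varepsilon$ depending only on $\alpha$.

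The limit satisfies $v_m=0$, that is, $a_m=x_m$. It also satisfies
$$2|z|+\sum_{i<m}\big(e^{-2\alpha}\Delta w_i^2-e^{2\alpha}\Delta v_i^2\big)\ge0.$$
Let $\bar x,\bar a$ denote the first $m-1$ coordinates, and put $\bar s=s-x_m^2/2$. Then $z$ is the corresponding expression in $(\bar x,\bar s,\bar a)$. Hence
$$a(x,s)=(\bar a(\bar x,\bar s),x_m),$$
where $\bar a$ is an $\alpha$-surface in dimension $m-1$.

By the assumption and Lemma 4.5, $\bar a$ is a limit of Lipschitz $\varepsilon(\alpha/2)$-strict graphs. Substitute these in the last formula. The extra coordinate adds $\Delta x_m^2/2$ to $M$, so the resulting graphs are $\min\{\varepsilon(\alpha/2),1/4\}$-strict. $\square$

Call a surface *vertical* if it is invariant under translation in $s$. A vertical entire strict graph is Lipschitz, by (2.2).

**Lemma 4.7.** *Let $0<\alpha<\min_i\vartheta_i$. There is $\varrho\in(0,1]$ with the following property. For every $\vartheta$-surface $\Gamma$ and $p\in\Gamma$, there are a $(\vartheta-\alpha)$-surface $\Gamma'$, a point $p'\in\Gamma'$ with $d(p,p')\le2$, and $\rho\in[\varrho,1]$ such that*

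- *$\Gamma'=\Gamma$ outside $\mathbb B(p',9\rho)$;*
- *all tangents of $\Gamma'$ at points of $\mathbb B(p',2\rho)$ are vertical.*

*Proof.* Assume $p=0$. By compactness, it suffices to find one $\rho$ that works for all $\Gamma$ near a given $\Gamma_0$.

Apply $E_{\alpha-\vartheta}$ and measure distances with $\|u\|'=\|E_{\vartheta-\alpha}u\|$. Our surfaces become $\alpha$-surfaces, and we must construct a $0$-surface.

Lemma 2.4 gives $p_0\in\Gamma_0$ with $\|p_0\|'<1$ at which the blow-ups converge to a linear graph $\Pi$. Let $K_0$ and $O_0$ be the projections of $\Pi\cap\{\|u\|'\le4\}$ and $\Pi\cap\{\|u\|'<5\}$. For $\Gamma$ near $\Gamma_0$, translate to $0$ the point of $\Gamma$ with the same base point as $p_0$. First fix a small $r$, and then restrict the neighborhood of $\Gamma_0$. In this way $\delta_{1/r}\Gamma$ is as close as we wish to $\Pi$ on any prescribed bounded set.

Apply Lemma 4.3 to the direction fields of $\Gamma$ and $\Pi$ on the unit ball, with the single cell $(x,s)\mapsto(rx,r^2s)$ and a small $\lambda$. Keep $\Gamma$ elsewhere. The resulting entire graph $\Gamma'$ is quasimonotone by Lemma 2.1(i).

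After dilation by $1/r$, the new graph is close to $\Pi$. So it differs from the old graph only in $\{\|u\|'<6\}$, it is locally Lipschitz in $\{\|u\|'<3\}$, and it meets $\{\|u\|'<1\}$. Blow-ups of a locally Lipschitz graph are independent of $s$. Take $\rho=r$ and any $p'\in\Gamma'$ with $\|p'\|'<r$, and undo the changes of coordinates. $\square$

Fix $\vartheta^*\in(0,\infty)^m$, and put
$$\sigma_i=\tanh\vartheta_i^*,\qquad c_i=\sigma_i^{-3}(1-\sigma_i^2),\qquad\mathcal L=\sum_ic_i(X_i^2-Y_i^2).$$
The next lemma shows that $\mathcal Lh$ is the rate at which the flow of $h$ decreases $\Phi$. For $G\in GL(m)$, write $\hat G(x,s,a)=(Gx,s,G^{-T}a)$.

**Lemma 4.8.** *Let $(\vartheta,D)$ be near $(\vartheta^*,I)$, with $D$ conformally symplectic. There are $\vartheta'$ and $G$, in fixed compact subsets of $(0,\infty)^m$ and $GL(m)$, such that $\hat GD\mathcal K_\vartheta=\mathcal K_{\vartheta'}$. Moreover, $\Phi(\vartheta')=f(\vartheta,D)$, where $f$ is smooth and*
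$$f(\vartheta,I)=\Phi(\vartheta),\qquad\partial_Df(\vartheta^*,I)[H_h(p)]=-\mathcal Lh(p).$$

*Proof.* The map $DE_\vartheta$ sends the Lagrangian subspaces $\{a=0\}$ and $\{x=0\}$ to $\{a=S_1x\}$ and $\{x=S_2a\}$. Here $S_1,S_2$ are symmetric and close to $\operatorname{diag}(\sigma_i)$.

Choose an orthogonal $P$ with $PS_1^{1/2}S_2S_1^{1/2}P^T=\Sigma^2$, where $\Sigma=\operatorname{diag}(\tanh\vartheta_i')$. Put $G=\Sigma^{-1/2}PS_1^{1/2}$. Then
$$G^{-T}S_1G^{-1}=GS_2G^T=\Sigma.$$
So $E_{-\vartheta'}\hat GDE_\vartheta$ preserves both coordinate Lagrangians. It therefore multiplies $x\cdot a$ and $\zeta$ by the same positive factor, and preserves $\mathcal K_0$. This proves the first assertion.

We have $\Phi(\vartheta')=\operatorname{tr}\big((S_1S_2)^{-1}\big)$, which is smooth in $\vartheta$ and the matrix $D$. At $(\vartheta^*,I)$, the variations in the direction $H_h$ satisfy
$$(\dot S_1)_{ii}=(X_i+\sigma_iY_i)^2h,\qquad(\dot S_2)_{ii}=-(Y_i+\sigma_iX_i)^2h.$$
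Thus $\dot f=-\sum_i\sigma_i^{-3}(\dot S_1+\dot S_2)_{ii}=-\mathcal Lh$. $\square$

**Lemma 4.9.** *There are an integer $q\ge2m+6$ and constants $C_j$, depending only on $\vartheta^*$, with the following property. For every $0$-surface $\Gamma$ through $0$, some $h\in C^\infty(\mathbb H)$ satisfies*
$$|\nabla^jh|\le C_j(1+\|p\|)^{2-j-q}\quad(j\ge0),\qquad\mathcal Lh\ge\tfrac12\|p\|^{-q}\ \text{ on }\Gamma\setminus\mathbb B(0,1).$$

*Proof.* *One scale.* Write $\Gamma$ as $v=\varphi(w,t)$. Let $\Omega$ be an open cube containing the $(w,t)$-projection of $\overline{\mathbb B}(0,3)$. For a constant $C_*$ to be chosen, take a continuous $F$ supported in $\mathbb B(0,3)$, with $-C_*\le F\le1$ and
$$F=-C_*\text{ on }\mathbb B(0,\tfrac12),\qquad F\ge0\text{ for }\|p\|\ge1,\qquad F=1\text{ for }1\le\|p\|\le2.$$
We claim that $C_*$ and $R_0$ can be fixed so that, for every $\gamma>0$ and every $\Gamma$,
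$$\mathcal Lh>F-\gamma\ \text{ on }\Gamma\quad\text{for some }h\in C_c^\infty(\mathbb B(0,R_0)). \tag{4.2}$$

Consider $h=u(w,t)+\xi(w,t)\cdot v$, with $u,\xi$ smooth and compactly supported in $\Omega$. Cut it off for large $|v|$, away from $\Gamma$. By Lemma 2.3(i), this fixes $R_0$. Since $X_i+Y_i=\partial_{w_i}+v_i\partial_t$ and $Y_i-X_i=\partial_{v_i}$, on $\Gamma$ we have
$$-\mathcal Lh=\bar c\,u_t+\sum_i\big(c_i\partial_{w_i}\xi_i+(c_i+\bar c)\varphi_i\partial_t\xi_i\big),\qquad\bar c=\tfrac12\sum_ic_i.$$

Suppose that no such $h$ satisfies (4.2), and regard $F|_\Gamma$ as a function of $(w,t)$. Separation in $C(\overline\Omega)$ gives a probability measure $\lambda$ that annihilates all these functions $\mathcal Lh$ and has $\int F\,d\lambda\ge\gamma$.

Varying $u$ shows that $\lambda|_\Omega=\lambda_0(dw)\otimes dt$. Next take $\xi_i=\psi(w)\chi(t)$, with $\chi$ fixed and $\int\chi=1$. This gives $\partial_{w_i}\lambda_0=b_i\lambda_0$, where $|b_i|\le C$ independently of $\Gamma$. The mollifications of $\lambda_0$ thus have gradients bounded by $C$ times themselves. Consequently $\lambda|_\Omega$ is zero, or has a positive density whose supremum is at most $C$ times its infimum.

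The projection of $\Gamma\cap\mathbb B(0,1/2)$ has measure at least $c$, again by Lemma 2.3(i). For $C_*$ large, independently of $\gamma$ and $\Gamma$, it follows that $\int F\,d\lambda\le0$. This contradiction proves (4.2).

For fixed $h$, condition (4.2) is open in $\Gamma$. By compactness, for each $\gamma$ a finite list of functions $h$ serves all $\Gamma$.

*All scales.* Choose $q\ge2m+6$ so that $\beta=2^{-q}$ satisfies $2(C_*+1)\beta\le1/4$. Choose $k_0$ with $2^{k_0}\ge R_0$, and then $\gamma$ with $\gamma(1+2\beta^{-k_0})\le1/4$. Let $h_k$ be a function from the list that serves $\delta_{2^{-k}}\Gamma$, and put
$$h=\sum_{k\ge0}\beta^k4^k\,h_k\circ\delta_{2^{-k}}.$$
The $k$th term is supported in $\mathbb B(0,2^kR_0)$, and its derivatives of order $j$ are $O(2^{k(2-j-q)})$. This gives the upper bounds. For $p\in\Gamma$ with $2^l\le\|p\|\le2^{l+1}$ and $l\ge0$,
$$\mathcal Lh(p)\ge\beta^l(1-\gamma)-2(C_*+1)\beta^{l+1}-2\gamma\beta^{l-k_0}\ge\beta^l/2.\qquad\square$$

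We can now prove the main results.

**Proof of Theorem 3.2.** The case $m=0$ is trivial. Assume the theorem for $m-1$, and suppose that some $\vartheta\in(0,\infty)^m$ is not good.

**Step 1: a minimizing sequence.** Let $\Phi^*$ be the infimum of $\Phi$ over the parameters that are not good, and let $\vartheta^k$ be a minimizing sequence of such parameters. Its entries are bounded away from $0$ because $\Phi(\vartheta^k)$ is bounded. They are bounded above by Lemma 4.6. We may assume $\vartheta^k\to\vartheta^*\in(0,\infty)^m$, so that $\Phi(\vartheta^*)=\Phi^*$.

We show that $\vartheta^k$ is good for large $k$. Below, $c$ and $C$ depend only on $\vartheta^*$. In particular, they do not depend on the parameters $\alpha$ and $\varrho$ introduced next.

**Step 2: Lipschitz patches.** Let $\alpha>0$ be small, and let $k$ be so large that $|\vartheta^k-\vartheta^*|_\infty\le\alpha$. Let $\Gamma$ be any $\vartheta^k$-surface. It is also a $(\vartheta^*-\alpha)$-surface. Take $\varrho$ from Lemma 4.7 for $(\vartheta^*-\alpha,\alpha)$, and put $R=100/\varrho$.

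Apply that lemma at every point of a maximal $R$-separated subset of $\Gamma$. The modifications lie in widely separated balls, so together they give an entire graph $\Gamma'$. We obtain $R/2$-separated points $p_j\in\Gamma'$ and radii $\rho_j\in[\varrho,1]$. Every point of $\Gamma'$ is within $2R$ of some $p_j$.

Near $p\in\Gamma'$, the graph satisfies the cone condition with parameter
$$\vartheta_p=\begin{cases}\vartheta^*-2\alpha,&p\in\bigcup_j\overline{\mathbb B}(p_j,9\rho_j),\\ \vartheta^k,&\text{otherwise.}\end{cases}$$
By Lemma 2.1(i), $\Gamma'$ is a $0$-surface.

**Step 3: the flow.** Let $h_j$ be given by Lemma 4.9 for $\delta_{1/\rho_j}(p_j^{-1}\Gamma')$. Put
$$h(p)=\sum_j\rho_j^2\,h_j\big(\delta_{1/\rho_j}(p_j^{-1}p)\big),$$
$$\ell_j(p)=\rho_j+d(p,p_j),\qquad\ell=\min_j\ell_j,\qquad\mu=\sum_j(\rho_j/\ell_j)^q.$$
A ball of radius $r$ contains at most $C(1+r/R)^{2m+2}$ centers, and $\ell_j(p)\ge R/4$ for all but at most one $j$. Since $q\ge2m+6$ and $\ell\ge\varrho\ge1/R$, summation gives
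$$\mu\le C,\qquad|\nabla^ih|\le C\min\{1,\ell^{2-i}\}\ \ (i=0,1),\qquad|\nabla^ih|\le C_i\,\mu\,\ell^{2-i}\ \ (i\ge2). \tag{4.3}$$
Moreover,
$$\mathcal Lh\ge\mu/2\quad\text{on }\Gamma'\setminus\textstyle\bigcup_j\mathbb B(p_j,\rho_j). \tag{4.4}$$
We have $\mu\ge\mu_0:=(\varrho/3R)^q$ on $\Gamma'$, and $\mu\ge10^{-q}$ on each $\overline{\mathbb B}(p_j,9\rho_j)$.

By (4.3), the flow $\Psi_\tau$ of $h$ is complete and moves points by at most $C$ for $0\le\tau\le1$. To estimate its differential at $p$, translate $p$ to $0$ and dilate by $1/\ell(p)$. The Hamiltonian becomes $u\mapsto\ell(p)^{-2}h(p\,\delta_{\ell(p)}u)$. On $\mathbb B(0,1/2)$, its derivatives of orders $0,1$ are at most $C$, and those of orders $2,3,4$ are at most $C\mu(p)$. Since $\partial_s=[Y_i,X_i]$, equation (2.3) gives, for $\tau\le c$,
$$D_\tau(p)=I+\tau H_h(p)+O(\tau^2\mu(p)),\qquad|H_h(p)|\le C\mu(p).$$

Let $\vartheta_p'$ and $G_p$ be given by Lemma 4.8 for $(\vartheta_p,D_\tau(p))$. On the set in (4.4),
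$$\Phi(\vartheta_p')\le\Phi(\vartheta_p)-\tfrac12\tau\mu(p)+C\tau(\tau+\alpha)\mu(p)\le\Phi(\vartheta_p)-\tfrac14\tau\mu(p),$$
provided that $\tau$ and $\alpha$ are below a threshold depending only on $\vartheta^*$.

First fix such a $\tau>0$. Next fix $\alpha$ so small that $\Phi(\vartheta^*-2\alpha)<\Phi^*+\tau10^{-q}/4$. This determines $\varrho$ and $\mu_0$. Finally, take $k$ so large that $\Phi(\vartheta^k)<\Phi^*+\tau\mu_0/4$. Then
$$\sup\big\{\Phi(\vartheta_p'):p\in\Gamma'\setminus\textstyle\bigcup_j\mathbb B(p_j,\rho_j)\big\}<\Phi^*. \tag{4.5}$$

**Step 4: $\Gamma''=\Psi_\tau\Gamma'$ is smoothable.** The parameters $\vartheta_p'$ and $G_p$ range in compact sets. So there is $\varepsilon_1>0$ such that
$$|\zeta|+\tfrac12x\cdot a\ge\varepsilon_1(|x|^2+|a|^2)$$
on all the cones $\hat G_p^{-1}\mathcal K_{\vartheta_p'}$. For a sufficiently small $\alpha_1>0$, their nonzero points therefore satisfy $2|\zeta|+Q_{\alpha_1}>0$.

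By the convergence of (2.4), applied to normalized pairs, $M>0$ holds locally on distinct pairs of $E_{-\alpha_1}\Gamma''$. This surface lies within bounded distance of the strict graph $E_{-\alpha_1}\Gamma$. Lemma 2.3 shows that $\Gamma''$ is an $\alpha_1$-surface, and hence an entire strict graph.

Again by (2.4), every tangent $\Sigma$ of $\Gamma''$ at $\Psi_\tau p$ is the image under $D_\tau(p)$ of a tangent of $\Gamma'$ at $p$. There are two cases.

**CASE 1:** $p\in\mathbb B(p_j,\rho_j)$ for some $j$. Then $\Sigma$ is vertical, so it is itself a Lipschitz $\varepsilon(\alpha_1)$-strict graph.

**CASE 2:** $p$ lies in none of these balls. Then $\hat G_p\Sigma$ is a $\vartheta_p'$-surface. By (4.5), there is $\alpha_2>0$, independent of $p$, such that $\vartheta_p'-\alpha_2\in(0,\infty)^m$ and $\Phi(\vartheta_p'-\alpha_2)<\Phi^*$. So $\vartheta_p'-\alpha_2$ is good. By Lemma 4.5, $\Sigma$ is a limit on balls of Lipschitz $\varepsilon_2$-strict graphs, with $\varepsilon_2$ independent of $p$.

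Lemma 4.4(ii) now shows that $\Gamma''$ is smoothable.

**Step 5: rescaling.** For every $\vartheta^k$-surface $\Gamma$, we have found a smoothable entire graph contained in the $C$-neighborhood of $\Gamma$. Apply this to $\delta_r\Gamma$, dilate back, and let $r\to\infty$. The resulting smoothable graphs lie in the $C/r$-neighborhood of $\Gamma$. By (2.2), they converge to $\Gamma$ locally uniformly. Hence $\Gamma$ is smoothable and $\vartheta^k$ is good, a contradiction. $\square$

**Proof of Theorem 3.1.** Choose a smooth $f\ge0$ with compact support $S\subset\{A\ne0\}$ and $|f-|A||\le\varepsilon/2$ on $K$. It suffices to approximate $A/|A|$ uniformly on $S$ by maps $N'$ that are smooth near $S$ and quasimonotone on $S$. Then $B=fN'$, extended by zero, has the required properties. For $n=1$, take $N'=A/|A|$.

Let $n\ge2$. Write $S_b$ for the closed $b$-neighborhood of $S$, and choose $b>0$ with $S_{3b}\subset\{A\ne0\}$. Lemma 2.2 gives an $\varepsilon_0$-strict field $N$ on the interior of $S_{3b}$, as close as we wish to $A/|A|$.

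The tangents of $N$ are $2\alpha$-surfaces for a fixed $\alpha>0$. By Theorem 3.2 and Lemma 4.5, they are limits of Lipschitz $\varepsilon(\alpha)$-strict graphs. Lemma 4.4(i) therefore gives a field $\tilde N$, arbitrarily close to $N$, that is locally Lipschitz near $S_{2b}$ and has $\kappa_{\tilde N}\ge k_1>0$ on $S_{2b}$.

At a point $y\in S_{2b}$ of differentiability, the pairs $y\pm\tau e$ show that $\langle D\tilde N(y)e,e\rangle\ge k_1$ for unit $e\perp\tilde Ny$. Since $D\tilde N$ is bounded and $\tilde N$ is continuous, a sufficiently fine mollification $N'$ satisfies
$$\langle DN'(y)e,e\rangle\ge k_1/2\qquad(y\in S_b,\ |e|=1,\ e\perp N'y).$$
Along a segment in $S_b$, the function $\tau\mapsto\langle N'(y+\tau e),e\rangle$ thus has positive derivative at each zero. So $M_{N'}\ge0$ for pairs in $S$ at distance at most $b$.

For the other pairs in $S$ we have $M_N\ge\varepsilon_0b^2$. Hence $M_{N'}>0$ for them once $N'$ is close enough to $N$. $\square$

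**Proof of Corollary 3.1.** (i) The restrictions of these operators to the closed ball form a compact set, by the Arzelà–Ascoli theorem. By Theorem 3.1, this set is covered by finitely many open $\varepsilon$-balls centered at Lipschitz quasimonotone operators. Take the largest of their Lipschitz constants.

(ii) Take $B_k$ from Theorem 3.1, so close to $A$ that it has no zero in $C$. Brouwer's theorem gives $VI(C,B_k)\ne\emptyset$. For $B_k$ and for $A$, solutions are dual solutions by Lemma 2.1(ii), and the converse follows from continuity. By uniform convergence, every cluster point of $\{x_k\}$ lies in $VI(C,A)$. $\square$

## 5. AN EXAMPLE

The regularity in Theorem 3.1 cannot be raised to real analyticity. The example uses a cyclic configuration of the kind that separates quasimonotonicity from proper quasimonotonicity; cf. [13].

**Example 5.1.** Identify $\mathbb R^2$ with $\mathbb C$. For $j\in\mathbb Z/3\mathbb Z$, put $y_j=e^{2\pi ij/3}$ and $a_j=(i-\frac1{10})y_j$. Then
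$$\langle a_j,-y_j\rangle=\tfrac1{10},\qquad\langle a_j,y_{j-1}-y_j\rangle=\tfrac3{20}-\tfrac{\sqrt3}2<0.$$
Let $\chi\ge0$ be smooth, with $\chi(0)=1$ and sufficiently small support, and define
$$Ay=\sum_j\chi(y-y_j)a_j.$$
The direction of $A$ is constant on each bump, and any two bumps have indices $j,j-1$. So $A$ is quasimonotone.

*Every real analytic quasimonotone operator $B$ on $\mathbb R^2$ satisfies*
$$\sup_{|y|\le1}|Ay-By|\ge\tfrac1{10}.$$
Otherwise $\langle By_j,y-y_j\rangle>0$ for all $j$ and all $y$ near $0$. Quasimonotonicity gives $\langle By,y-y_j\rangle\ge0$ for all $j$. Since $y$ is interior to the triangle with vertices $y_j$, this forces $By=0$. Analyticity then gives $B\equiv0$, which is impossible because $|a_j|>1$.

For $n>2$, use the operator $(y,y')\mapsto(Ay,0)$ and apply the argument to the first two components of $B(\cdot,0)$.

## 6. CONCLUSION

On $\mathbb R^n$, the continuous quasimonotone operators are exactly the locally uniform limits of smooth, globally Lipschitz quasimonotone operators. In finite dimensions, the non-Lipschitz class of [1] therefore lies in the closure of the class used in [2–4]. For $n\ge2$, real analytic operators do not suffice.

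The proof uses local compactness and induction on the dimension. It makes no assertion in infinite dimensions, and none about the iterates of the method in [1]. An explicit bound for the constant in Corollary 3.1(i) remains to be found.
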